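\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\LARGE \bf Short proofs for the step-response metrics of proportionally rated power systems: The role of inertia at the first peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paganini and Mallada computed the Nadir, the Rate of Change of Frequency (RoCoF) and the synchronization cost of a linearized power network whose machine parameters are proportional to rating. Their main result on inertia is that, with first-order turbine dynamics in the under-damped regime, the Nadir caused by a nonzero net power step has a strictly negative derivative with respect to inertia.

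We prove this in a few lines, without differentiating the Nadir formula. The sensitivity of the step response to inertia is minus the convolution of the impulse response with itself, and the impulse response is positive until the Nadir is reached. The argument also covers real poles, provided the response overshoots.

For the same model we give self-contained derivations of the three metrics themselves. The inner products that determine the synchronization cost with turbines, originally found by computer algebra, are obtained by hand and take the same form as for the swing equation.
\end{abstract}

\section{Introduction}\label{sec.intro}

After a sudden power imbalance, the frequency of a grid moves away from its nominal value until primary control arrests it. The largest excursion (Nadir), the largest slope (RoCoF), and the oscillations of buses against each other describe the severity of the event. As inverters displace rotating machines, it matters how these quantities depend on inertia.

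Closed-form responses for a single aggregate machine are classical \cite{AM}. Paganini and Mallada \cite{PM17} showed that, when parameters are proportional to rating, one representative machine describes the center of inertia of a linearized network exactly. Their results are five propositions. The first two concern the synchronization cost. The other three assume under-damped first-order turbine dynamics, and give the Nadir, its strict decrease with inertia, and the RoCoF. The journal version \cite{PM20} states these three under the same hypothesis. Jiang, Pates and Mallada \cite{JPM} give conditions under which the Nadir disappears. Sensitivities of the Nadir have also been used for numerical optimization, through modal expansions \cite{BD} or by linearizing the closed form \cite{Ven}.

We regard the Nadir formula and its monotonicity as the main theorem of \cite{PM17}. Monotonicity is proved there by differentiating the formula, in which the inertia $m$ enters through an amplitude, a decay rate, a frequency and a phase. This takes two lemmas and a long calculation. It ends in a sum of three terms, whose signs differ for small $m$, so a further inequality is needed in that range.\footnote{Our comparisons of proofs refer to the appendices of \cite{PM17}. We have not examined the appendices of \cite{PM20}.}

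In this paper we differentiate the transfer function instead. If $g_0$ is the frequency step response of the representative machine, then $1/g_0(s)$ is $ms^2$ plus terms free of $m$. Hence $\partial_m g_0(s)=-(sg_0(s))^2$, that is,
\begin{equation}\label{eq.idea}
\partial_m g_0=-\dot g_0*\dot g_0 .
\end{equation}
At the first peak of $g_0$ the convolution involves only positive values of $\dot g_0$, and the sign follows.

Differentiating a transfer function in a parameter is standard in sensitivity theory \cite{Frank}, and the fact that the motion of a peak has no first-order effect on its height is the usual envelope argument. Our contribution is to observe that together they determine the sign. We are not aware of an earlier use of this observation for the Nadir.

We prove all five propositions of \cite{PM17}, keeping their numbering and assuming none of them. The modal decomposition and Proposition \ref{prop.cost} follow the argument of \cite{PM17}, with no claim of novelty. For the RoCoF we use a one-line energy estimate. This is a passivity argument: passivity of the machine is noted in \cite{PM20}, and H\"aberle et al.\ \cite{Hab} use positive realness to place the maximum RoCoF at $t=0^+$. Finally, the cross terms of the synchronization cost with turbines are computed symbolically in \cite{PM17} and replaced by bounds in \cite{JPM}; we give a compact formula for them.

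Section \ref{sec.model} sets up the model and its decomposition. Sections \ref{sec.swing} and \ref{sec.turbine} state the results for the swing and turbine models, and Section \ref{sec.concl} concludes. The proofs for these two models are in the Appendices, the central one being Appendix \ref{app.mono}.

\section{Network model with proportional machines}\label{sec.model}

Consider $n$ generator buses, linearized around an equilibrium and initially at rest. Bus $i$ has angle $\theta_i$ and frequency $w_i=\dot\theta_i$, and obeys
\[
\theta_i(s)=g_i(s)\big(u_i(s)-p_i^e(s)\big),\qquad p^e=L\theta .
\]
Here $L$ is the weighted Laplacian of a connected undirected graph, and the disturbance is a step, $u(s)=u_0/s$ with $u_0\in\mathbb{R}^n$. A signal and its Laplace transform are denoted by the same letter, and $\ip{x}{y}=\int_0^\infty x(t)y(t)\,dt$.

\subsection{The family of machines}

\begin{assumption}\label{ass.scale}
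There are ratings $f_i>0$ and a strictly proper, real rational function $g_0(s)$, the representative machine, with $g_i(s)=g_0(s)/f_i$ for all $i$.
\end{assumption}

In the two examples below, $m,d,\tau>0$.

\begin{example}[Swing dynamics]\label{ex.swing}
If
\[
f_i m\,\dot w_i=-f_i d\,w_i+u_i-p_i^e,
\]
then $g_0(s)=1/(ms^2+ds)$.
\end{example}

\begin{example}[Turbine dynamics]\label{ex.turbine}
Let $\kappa=r^{-1}>0$ be the inverse droop coefficient. If
\begin{align*}
f_i m\,\dot w_i&=-f_i d\,w_i+q_i+u_i-p_i^e,\\
\tau\dot q_i&=-f_i\kappa\,w_i-q_i,
\end{align*}
then
\begin{equation}\label{eq.g0}
\frac{1}{g_0(s)}=ms^2+ds+\frac{\kappa s}{\tau s+1}.
\end{equation}
Setting $\kappa=0$ recovers Example \ref{ex.swing}.
\end{example}

\subsection{Diagonalization}

Let $F=\mathrm{diag}(f_i)$, and write $F^{-1/2}LF^{-1/2}=V\Lambda V^T$ with $V$ orthogonal and eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. The columns $e_0,\dots,e_{n-1}$ of $F^{-1/2}V$ satisfy $Le_k=\lambda_kFe_k$ and are orthonormal for the form $x^TFy$. We may take $e_0=(\sum_i f_i)^{-1/2}\one$. Define
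\[
h_k(s)=\frac{g_0(s)}{1+\lambda_k g_0(s)},\qquad z_{0k}=e_k^Tu_0 .
\]

\begin{assumption}\label{ass.stable}
For $k\ge1$, the poles of $h_k(s)$ have negative real part.
\end{assumption}

Both examples satisfy this. For $\kappa\ge0$ the poles are roots of
\[
m\tau s^3+(m+d\tau)s^2+(d+\kappa+\lambda_k\tau)s+\lambda_k .
\]
The coefficients are positive and $(m+d\tau)(d+\kappa+\lambda_k\tau)>m\tau\lambda_k$, which is the Routh--Hurwitz condition for a cubic.

\subsection{System frequency and synchronization cost}

The network equations give $(F+g_0(s)L)\,w(s)=g_0(s)u_0$. Expanding $w$ in the basis $\{e_k\}$ and multiplying by $e_k^T$, we obtain
\begin{equation}\label{eq.modes}
w(t)=\sum_{k=0}^{n-1}z_{0k}\,h_k(t)\,e_k .
\end{equation}
Since $\one^TFe_k=0$ for $k\ge1$, only $k=0$ contributes to the \emph{system frequency}:
\begin{equation}\label{eq.wbar}
\bar w(t):=\frac{\sum_i f_iw_i(t)}{\sum_i f_i}=c\,g_0(t),
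\quad c:=\frac{\sum_i u_{0i}}{\sum_i f_i}.
\end{equation}
The Nadir is $\|\bar w\|_\infty$ and the RoCoF is $\|\dot{\bar w}\|_\infty$. The synchronization cost is $\|\tilde w\|_2^2$, where $\tilde w=w-\bar w\one$.

\begin{proposition}\label{prop.cost}
Under Assumptions \ref{ass.scale} and \ref{ass.stable},
\[
\|\tilde w\|_2^2=\sum_{k,l=1}^{n-1}\gamma_{kl}\ip{h_k}{h_l}\,z_{0k}z_{0l},
\]
where $\gamma_{kl}=e_k^Te_l=(V^TF^{-1}V)_{kl}$.
\end{proposition}
\begin{proof}
The term $k=0$ of \eqref{eq.modes} is $\bar w\one$, so $\tilde w$ is the sum of the others. Expand $\tilde w^T\tilde w$ and integrate.
\end{proof}

\section{The swing dynamics}\label{sec.swing}

\subsection{System frequency}

In Example \ref{ex.swing} we have $g_0(t)=(1-e^{-dt/m})/d$. There is no overshoot, $\|\bar w\|_\infty=|c|/d$ is independent of inertia, and $\|\dot{\bar w}\|_\infty=|c|/m$.

\subsection{Synchronization cost}

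\begin{proposition}\label{prop.ipswing}
For the machines of Example \ref{ex.swing} and $k,l\ge1$,
\[
\ip{h_k}{h_l}=\frac{2d}{m(\lambda_k-\lambda_l)^2+2(\lambda_k+\lambda_l)d^2}.
\]
\end{proposition}

This is the case $\kappa=0$ of the computation in Appendix \ref{app.ip}. Inertia enters only when $\lambda_k\ne\lambda_l$.

\section{The turbine dynamics}\label{sec.turbine}

\subsection{System frequency}

For Example \ref{ex.turbine} we work with the frequency impulse response $v=\dot g_0$ and the turbine's reaction $p$ to it:
\[
v(s)=sg_0(s),\qquad p(s)=\frac{\kappa\,v(s)}{\tau s+1}.
\]
By \eqref{eq.g0}, $g_0(t)=\int_0^t v$ and
\begin{equation}\label{eq.ode}
\begin{aligned}
m\dot v&=-dv-p, &\quad v(0)&=1/m,\\
\tau\dot p&=\kappa v-p, & p(0)&=0 .
\end{aligned}
\end{equation}
The characteristic polynomial of this stable system is
\begin{equation}\label{eq.char}
(\tau s+1)(ms+d)+\kappa=m\tau\big[(s+\eta)^2+\omega_d^2\big],
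\end{equation}
where
\[
\eta=\frac12\Big(\frac1\tau+\frac dm\Big),\qquad
\omega_d^2=\frac{d+\kappa}{m\tau}-\eta^2 .
\]
The machine is \emph{under-damped} if $\omega_d^2>0$, in which case we take $\omega_d>0$.

\subsubsection{Nadir}

The first step is to locate the largest excursion.

\begin{proposition}[Nadir]\label{prop.nadir}
Let the machines of Example \ref{ex.turbine} be under-damped. Define $\phi\in(-\frac\pi2,\frac\pi2)$ and $T$ by
\[
\sin\phi=\frac{m-d\tau}{2\sqrt{m\tau\kappa}},\qquad
T=\frac{\phi+\pi/2}{\omega_d}.
\]
Then $v>0$ on $[0,T)$, $v(T)=0$, and
\begin{equation}\label{eq.nadir}
\|\bar w\|_\infty=|c|\,g_0(T)
=\frac{|c|}{d+\kappa}\Big(1+\sqrt{\frac{\tau\kappa}{m}}\,e^{-\eta T}\Big).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app.nadir}. We can now state the main result.

\begin{proposition}[Role of inertia]\label{prop.mono}
Let the machines of Example \ref{ex.turbine} be under-damped, and let $\sum_i u_{0i}\ne0$. Then
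\begin{equation}\label{eq.mono}
\frac{\partial}{\partial m}\|\bar w\|_\infty
=-|c|\int_0^T v(t)\,v(T-t)\,dt<0 .
\end{equation}
\end{proposition}

The condition $\sum_i u_{0i}\ne0$ is implicit in \cite{PM17}; without it $\bar w$ vanishes identically. The proof, in Appendix \ref{app.mono}, does not use the last expression in \eqref{eq.nadir}. It needs only that the Nadir occurs at the first zero of $v$, and that this zero is differentiable in $m$.

\begin{remark}[Real poles]\label{rem.real}
If $\omega_d^2\le0$, then $v$ is a nonzero combination of two real exponentials, or of $e^{-\eta t}$ and $te^{-\eta t}$. It thus has at most one zero on $t>0$, necessarily simple. If it has none, $g_0$ increases to $1/(d+\kappa)$ without overshoot. If it has a zero $T$, then $g_0$ increases up to $T$ and afterwards decreases to that positive limit, so $\|g_0\|_\infty=g_0(T)$. By the implicit function theorem the first zero persists and is smooth for nearby $m$, and it locates the Nadir in either damping regime. Hence, for $c\neq0$, \eqref{eq.mono} holds whenever the response overshoots, with $T$ the first zero of $v$.
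\end{remark}

\subsubsection{RoCoF}

Here no condition on the poles is required.

\begin{proposition}[RoCoF]\label{prop.rocof}
For the machines of Example \ref{ex.turbine}, $\|\dot{\bar w}\|_\infty=|c|/m$, attained at $t=0^+$.
\end{proposition}

The proof is in Appendix \ref{app.rocof}.

\subsection{Synchronization cost}

The formula of Proposition \ref{prop.ipswing} remains valid with turbines, once $d$ and $m$ are replaced by coefficients that depend on the pair of modes.

\begin{proposition}\label{prop.ipturbine}
For the machines of Example \ref{ex.turbine} and $k,l\ge1$, put $b=m+d\tau$, $a_k=b+\lambda_k\tau^2$, and
\begin{align*}
d_{kl}&=d+\frac{\kappa b}{2}\Big(\frac1{a_k}+\frac1{a_l}\Big),\\
m_{kl}&=\Big(m-\frac{\kappa\tau b^2}{a_ka_l}\Big)
\Big(1+\frac{\kappa\tau^3(\lambda_k+\lambda_l)}{2a_ka_l}\Big).
\end{align*}
Then
\begin{equation}\label{eq.ip}
\ip{h_k}{h_l}=
\frac{2d_{kl}}{m_{kl}(\lambda_k-\lambda_l)^2+2(\lambda_k+\lambda_l)d_{kl}^2}.
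\end{equation}
\end{proposition}

The proof is in Appendix \ref{app.ip}. It also shows that the denominator is nonzero, although $m_{kl}$ may be negative. Two conclusions of \cite{PM17} can be read off directly:
\begin{itemize}
\item We have $\|h_k\|_2^2=1/(2\lambda_kd_{kk})$, and $d_{kk}=d+\kappa b/(b+\lambda_k\tau^2)$ increases with $m$. So inertia lowers each $\|h_k\|_2^2$. For identical machines these are the only inner products in the cost.
\item As $m\to\infty$, $d_{kl}\to d+\kappa$ and $m_{kl}/m\to1$. In this limit the turbine acts as additional damping $\kappa$.
\end{itemize}

\section{Conclusions}\label{sec.concl}

For proportional machines with first-order turbines, added inertia lowers the Nadir whenever the system frequency overshoots. Identity \eqref{eq.idea} gives the reason. To first order, extra inertia acts as a power input opposed to the acceleration. Until the Nadir, both the acceleration and the machine's impulse response keep their sign, so this input can only reduce the excursion.

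The identity does not depend on the form of the turbine term. To carry the conclusion over to higher-order turbine and governor models, the remaining task is to determine when the first peak is nondegenerate and is the largest one.

\appendices

\section{Inner product computation}\label{app.ip}

We prove \eqref{eq.ip} for all $\kappa\ge0$, which gives Propositions \ref{prop.ipswing} and \ref{prop.ipturbine}. This appendix is not used for the Nadir or the RoCoF.

\begin{proof}
Write $\sigma=\lambda_k+\lambda_l$ and $\delta=\lambda_k-\lambda_l$. By \eqref{eq.g0}, the function $x=h_k(t)$ solves
\begin{equation}\label{eq.x}
m\ddot x+d\dot x+\lambda_kx+\kappa\xi=0,
\end{equation}
where $\tau\dot\xi+\xi=\dot x$, $x(0)=\xi(0)=0$ and $\dot x(0)=1/m$. Let $(y,\zeta)$ be the corresponding pair for $\lambda_l$. All these functions and their derivatives decay exponentially. Set
\begin{gather*}
I=\ip xy,\quad J=\ip{\dot x}{y}=-\ip{x}{\dot y},\quad K=\ip{\dot x}{\dot y},\\
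U=\ip x\zeta,\qquad W=\ip\xi y .
\end{gather*}
Each identity below has a mirror image under $k\leftrightarrow l$, which exchanges $U$ and $W$ and changes the sign of $J$.

Integrating by parts and using $\tau\dot\zeta=\dot y-\zeta$,
\[
\tau\ip{\dot x}{\zeta}=U+J,\qquad
\tau^2\ip{\ddot x}{\zeta}=U+J-\tau K .
\]
Also $\dot x\zeta+\xi\dot y=2\xi\zeta+\tau\frac{d}{dt}(\xi\zeta)$. With the first identity and its mirror image, this gives
\[
2\ip\xi\zeta=\ip{\dot x}{\zeta}+\ip{\xi}{\dot y}=(U+W)/\tau .
\]
We now take the inner product of \eqref{eq.x} with three functions.

\emph{With $y$:} we get $mK=dJ+\lambda_kI+\kappa W$. Adding and subtracting the mirror image,
\begin{align}
2mK&=\sigma I+\kappa(U+W),\label{eq.sum}\\
0&=2dJ+\delta I+\kappa(W-U).\label{eq.diff}
\end{align}

\emph{With $\tau^2\zeta$:} we get $a_kU+bJ=\tau mK-\frac12\tau\kappa(U+W)$. By \eqref{eq.sum} the right side is $\frac12\tau\sigma I$. Together with the mirror image,
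\begin{equation}\label{eq.UW}
U=\frac{\frac12\tau\sigma I-bJ}{a_k},\qquad
W=\frac{\frac12\tau\sigma I+bJ}{a_l}.
\end{equation}

\emph{With $m\dot y$:} adding the mirror image and using $m^2\int_0^\infty\frac{d}{dt}(\dot x\dot y)\,dt=-1$, we get
\[
1=2mdK-m\delta J+m\kappa(U+W)/\tau .
\]
By \eqref{eq.sum} this is
\begin{equation}\label{eq.energy}
1=d\sigma I-m\delta J+\kappa b(U+W)/\tau .
\end{equation}

Insert \eqref{eq.UW} into \eqref{eq.diff} and \eqref{eq.energy}, noting that $a_k-a_l=\tau^2\delta$:
\begin{align*}
2d_{kl}J+\delta\Big(1+\frac{\kappa\tau^3\sigma}{2a_ka_l}\Big)I&=0,\\
\sigma d_{kl}I-\delta\Big(m-\frac{\kappa\tau b^2}{a_ka_l}\Big)J&=1 .
\end{align*}
Eliminating $J$ yields $(m_{kl}\delta^2+2\sigma d_{kl}^2)\,I=2d_{kl}>0$.
\end{proof}

\section{Proof of Proposition \ref{prop.nadir}}\label{app.nadir}

\begin{proof}
Let $\rho=\sqrt{\kappa/(m\tau)}$. Setting $s=-1/\tau$ in \eqref{eq.char} gives $(1/\tau-\eta)^2+\omega_d^2=\rho^2$. So $\phi$ is well defined, with $1/\tau-\eta=\rho\sin\phi$ and $\omega_d=\rho\cos\phi$. The transforms
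\[
v(s)=\frac{s+\eta+\rho\sin\phi}{m[(s+\eta)^2+\omega_d^2]},\quad
p(s)=\frac{\rho^2}{(s+\eta)^2+\omega_d^2}
\]
invert to
\[
v(t)=e^{-\eta t}\,\frac{\cos(\omega_dt-\phi)}{m\cos\phi},\quad
p(t)=\rho\,e^{-\eta t}\,\frac{\sin\omega_dt}{\cos\phi}.
\]
Thus $v>0$ on $[0,T)$, and the zeros of $v$ are $t_j=T+j\pi/\omega_d$, $j\ge0$. At these times $\sin\omega_dt_j=(-1)^j\cos\phi$.

Subtracting the two equations in \eqref{eq.ode} and integrating gives $(d+\kappa)g_0=1-mv+\tau p$. Therefore
\[
(d+\kappa)\,g_0(t_j)=1+(-1)^j\tau\rho\,e^{-\eta t_j},
\]
which is largest in absolute value for $j=0$. The function $g_0$ starts at zero and is monotone on $[0,T]$ and between consecutive $t_j$, so $\|g_0\|_\infty=g_0(T)$. Since $\tau\rho=\sqrt{\tau\kappa/m}$, \eqref{eq.nadir} follows from \eqref{eq.wbar}.
\end{proof}

\section{Proof of Proposition \ref{prop.mono}}\label{app.mono}

\begin{proof}
By \eqref{eq.g0}, $\partial_mg_0(s)=-s^2g_0(s)^2=-v(s)^2$. In the time domain,\footnote{The solution of \eqref{eq.ode} is given by a matrix exponential that is smooth in $(t,m)$. Both it and its $m$-derivative are exponentially bounded in $t$, locally uniformly in $m$. So $\partial_m$ commutes with the Laplace integral for large $\mathrm{Re}\,s$.} this says $\partial_mg_0=-v*v$.

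The under-damped condition is open in $m$, and $T$ is smooth in $m$. Since $\|\bar w\|_\infty=|c|\,g_0(T)$ and $v(T)=0$,
\begin{align*}
\frac{\partial}{\partial m}\|\bar w\|_\infty
&=|c|\Big(v(T)\frac{\partial T}{\partial m}+(\partial_mg_0)(T)\Big)\\
&=-|c|\int_0^Tv(t)\,v(T-t)\,dt .
\end{align*}
This is negative, because $c\ne0$ and $v>0$ on $[0,T)$.
\end{proof}

\section{Proof of Proposition \ref{prop.rocof}}\label{app.rocof}

\begin{proof}
By \eqref{eq.ode},
\[
\frac{d}{dt}\big(\kappa mv^2+\tau p^2\big)=-2\kappa dv^2-2p^2\le0 .
\]
As $p(0)=0$, it follows that $|v(t)|\le v(0)=1/m$. Finally, $\dot{\bar w}=cv$.
\end{proof}

\end{document}
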